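# Generalized Penalty Method for Elliptic Variational–Hemivariational Inequalities: A Convergence Criterion and the Limit of the Solution Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the approximation of a constrained elliptic variational–hemivariational inequality in a reflexive Banach space by penalty problems governed by parameters $\lambda_n$ and monotone operators $P_n$. We give two conditions on $\lambda_n^{-1}P_n$ which are necessary and sufficient for the method to converge for all data satisfying the usual monotonicity and smallness hypotheses. The additional growth and semicontinuity hypotheses of Xiao and Sofonea are not needed. Next, we require these monotonicity and smallness hypotheses only up to a compact term of arbitrary size, so that uniqueness may fail. Under the same two conditions, the penalized solution sets converge in the sense of Mosco to the entire solution set, for all loads outside a meagre and Haar null set which does not depend on the scheme. For coercive problems the convergence holds in the Hausdorff distance and, for almost every load, we obtain an error estimate whose exponent is optimal. Examples show that exceptional loads do occur. Finally, we characterize the admissible penalty laws for a frictional contact problem.

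**Keywords** Variational–hemivariational inequality · Penalty method · Mosco convergence · Topological degree · Frictional contact

**Mathematics Subject Classification** 49J40 · 47J20 · 47H05 · 74M15

## 1 Introduction

Variational–hemivariational inequalities combine convex terms with locally Lipschitz ones, the latter being treated by means of the Clarke subdifferential. They describe, for instance, the contact of an elastic body with a foundation whose response is not monotone. Accounts of the theory can be found in [13, 18].

Throughout, $X$ is a real reflexive Banach space, $K\subset X$, $A:X\to X^*$, $\varphi:X\times X\to\mathbb R$ and $j:X\to\mathbb R$. For a load $f\in X^*$ we study the following problem.

**Problem $\mathcal P$.** *Find $u\in K$ such that*
$$\langle Au,v-u\rangle+\varphi(u,v)-\varphi(u,u)+j^0(u;v-u)\ge\langle f,v-u\rangle\quad\forall\,v\in K.\tag{1}$$

Its penalization by a fixed operator was analysed in [14, 18]. Xiao and Sofonea [20] allowed the operator to vary. Their problems correspond to the choice $X_n=X$ below. Other choices of $X_n$ cover Galerkin schemes and partial penalization.

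**Problem $\mathcal P_n$.** *Find $u_n\in X_n$ such that, for all $v\in X_n$,*
$$\Big\langle Au_n+\frac1{\lambda_n}P_nu_n,v-u_n\Big\rangle+\varphi(u_n,v)-\varphi(u_n,u_n)+j^0(u_n;v-u_n)\ge\langle f,v-u_n\rangle.\tag{2}$$

We denote the solution sets of these problems by $S(f)$ and $S_n(f)$.

Theorem 10 of [20] states that $u_n\to u$ under three groups of hypotheses. The first contains a smallness condition, which makes both problems uniquely solvable. The second consists of growth and weak semicontinuity conditions on $\varphi$ and $j$. The third links $P_n$ to $K$ and is sufficient, but not necessary.

Later work went in several directions. Han and Sofonea [11] combined penalization with discretization, under smallness and compactness assumptions. For uniquely solvable problems, the criteria in [10, 19] characterize the sequences which converge to the solution. They are conditions on $u_n$ rather than on the scheme. Penalty terms of Clarke type, which we do not treat, were introduced in [3]. Generalized penalty and regularization methods were developed in [4, 12]. In particular, [4] shows, without uniqueness, that cluster points of penalized solutions solve the original problem. This leaves open whether every solution is reached.

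This paper has two aims. The first is to identify exactly the convergent schemes. Theorem 6 shows that conditions (10) and (11) below are necessary and sufficient for convergence for all data satisfying the monotonicity and smallness hypotheses. It also dispenses with the whole second group of hypotheses.

The second aim is to determine the limit of $S_n(f)$ when those hypotheses hold only up to a compact term. This is the natural situation in Contact Mechanics, where the nonmonotone terms act through the trace operator. Under (10) and (11), we prove that *every* solution of $\mathcal P$ is a strong limit of solutions of $\mathcal P_n$, for almost every load (Theorem 7). The exceptional set is the same for all schemes. For coercive problems we obtain Hausdorff convergence and an error estimate, again for almost every load (Theorem 8). To our knowledge, neither the criterion nor the convergence to the entire solution set has been established for these inequalities.

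The tools are classical. Conditions (10) and (11) are modelled on Mosco's conditions [15], and Lemma 11 is a variant of the relation between graph and resolvent convergence [2]. The reduction to finite dimension is in the spirit of Amann [1]. Generic finiteness of solution sets by Sard's theorem appears in Foias and Temam [9], and its combination with the degree for nonsmooth equations appears in Shannon [17].

Section 2 collects the background and the hypotheses. Section 3 contains the main theorems and their proofs. Section 4 treats particular schemes and gives counterexamples. Section 5 deals with a contact problem.

## 2 Preliminaries

We write $\|\cdot\|$ for the norms of $X$ and $X^*$, $|\cdot|$ for Euclidean norms, and $\rightharpoonup$ for weak convergence. The distance from $v$ to a set $C$ is $d(v,C)$, with $d(v,\emptyset)=\infty$, and $\mathcal H$ is the Hausdorff distance. The normal cone to a closed convex set $C$ is $N_C$. Multivalued operators are identified with their graphs. An operator is demicontinuous if it maps strongly convergent sequences to weakly convergent ones, preserving the limits.

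**Definition 1** Sets $C_n\subset X$ converge to $C$ in the sense of Mosco if $d(v,C_n)\to0$ for all $v\in C$, and $C$ contains every weak limit of points $v_n\in C_n$ taken along a subsequence.

The next facts can be found in [5, 7].

**Proposition 2** (a) *If $j$ is locally Lipschitz, then $\partial j(u)$ is nonempty, convex and weakly compact, and $j^0(u;\cdot)$ is its support function. The operator $\partial j$ is locally bounded. It is also closed, in the sense that $u_k\to u$, $\xi_k\rightharpoonup\xi$ and $\xi_k\in\partial j(u_k)$ imply $\xi\in\partial j(u)$.*

(b) *A convex lower semicontinuous function $X\to\mathbb R$ is locally Lipschitz, and its convex and Clarke subdifferentials coincide. A point $u$ minimizes a sum $\psi_1+\psi_2$ of such functions on a closed convex set $C$ if and only if $0\in\partial\psi_1(u)+\partial\psi_2(u)+N_C(u)$.*

For monotone operators we refer to [16, 21].

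**Proposition 3** (a) *Bounded pseudomonotone operators are demicontinuous, and demicontinuous operators are locally bounded. Monotone demicontinuous operators $X\to X^*$ are maximal monotone, and so are the normal cones to nonempty closed convex sets.*

(b) *The sum of two maximal monotone operators, one of which has domain $X$, is maximal monotone.*

(c) *If a maximal monotone operator is strongly monotone with constant $m$, then its inverse is single-valued, defined on $X^*$ and Lipschitz with constant $1/m$.*

We use the standard properties of the Brouwer degree [6]. In particular, $\deg(F,U,0)$ is unchanged by continuous perturbations which are smaller than $\min_{\partial U}|F|$ on $\partial U$.

**Proposition 4** *Let $F:\mathbb R^d\to\mathbb R^d$ be Lipschitz. Call $w$ regular if $F'(w)$ exists and is invertible.*

(a) *For almost every $z$, all points of $F^{-1}(z)$ are regular.*

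(b) *If $w_0$ is a regular zero, then $|F(w)|\ge c|w-w_0|$ near $w_0$ for some $c>0$, and $F$ has degree $\pm1$ on all small balls centred at $w_0$.*

Part (a) follows from Rademacher's theorem and the area formula [8]. Part (b) follows by linear homotopy to the derivative.

Our hypotheses on the data are the following. The inequalities in (5)–(7) are required for all $\eta_1,\eta_2,v_1,v_2\in X$.

$$K\text{ is nonempty, closed and convex.}\tag{3}$$

$$\begin{cases}\gamma\text{ is a compact linear operator from }X\text{ to a Banach space }Y,\\ \beta,\ \alpha_\varphi,\ \alpha_j\ge0\ \text{ and }\ \alpha_\varphi+\alpha_j<m_A.\end{cases}\tag{4}$$

$$\begin{cases}A\text{ is demicontinuous and}\\ \langle Av_1-Av_2,v_1-v_2\rangle\ge m_A\|v_1-v_2\|^2-\beta\|\gamma(v_1-v_2)\|_Y^2.\end{cases}\tag{5}$$

$$\begin{cases}\varphi(\eta,\cdot)\text{ is convex and lower semicontinuous for each }\eta\in X,\text{ and}\\ \varphi(\eta_1,v_2)-\varphi(\eta_1,v_1)+\varphi(\eta_2,v_1)-\varphi(\eta_2,v_2)\\ \qquad\le\big(\alpha_\varphi\|\eta_1-\eta_2\|+\beta\|\gamma(\eta_1-\eta_2)\|_Y\big)\|v_1-v_2\|.\end{cases}\tag{6}$$

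$$\begin{cases}j\text{ is locally Lipschitz and}\\ j^0(v_1;v_2-v_1)+j^0(v_2;v_1-v_2)\le\alpha_j\|v_1-v_2\|^2+\beta\|\gamma(v_1-v_2)\|_Y^2.\end{cases}\tag{7}$$

The data in [20] satisfy (3)–(7) with $\beta=0$. Here $\beta$ is arbitrary. If the nonmonotone terms act through $\gamma$, we may take $\alpha_\varphi=\alpha_j=0$, and no smallness condition remains.

For some results we also assume that there are $v_0\in K$, $c_0>0$ and $c_1\ge0$ such that
$$\langle Av,v-v_0\rangle+\varphi(v,v)-\varphi(v,v_0)-j^0(v;v_0-v)\ge c_0\|v-v_0\|^2-c_1\quad\forall\,v\in X.\tag{8}$$

## 3 Main Results

A *scheme* is a sequence $(X_n,P_n,\lambda_n)$ such that
$$\begin{cases}X_n\subset X\text{ is nonempty, closed and convex, }\lambda_n>0,\\ P_n:X\to X^*\text{ is monotone and demicontinuous.}\end{cases}\tag{9}$$
By Proposition 3, the operator $B_n=\lambda_n^{-1}P_n+N_{X_n}$ is maximal monotone. When $X_n=X$, it is simply $\lambda_n^{-1}P_n$. Consider the following conditions.

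$$\text{For each }v\in K\text{ there are }(v_n,b_n)\in B_n\text{ with }v_n\to v\text{ and }b_n\to0.\tag{10}$$

$$\begin{cases}\text{If, along a subsequence, }(w_n,b_n)\in B_n,\ w_n\rightharpoonup w\\ \text{and }\{b_n\}\text{ is bounded, then }w\in K.\end{cases}\tag{11}$$

Note that (10) says that the distance from $(v,0)$ to the graph of $B_n$ tends to zero.

**Definition 5** A scheme is *consistent* with $K$ if (10) and (11) hold.

Our first result is a convergence criterion.

**Theorem 6** *Assume (3) and (9). For data satisfying (4)–(7) with $\beta=0$, Problems $\mathcal P$ and $\mathcal P_n$ have unique solutions $u$ and $u_n$. Moreover, if $A_0:X\to X^*$ is demicontinuous and strongly monotone, the following statements are equivalent.*

(a) *The scheme is consistent.*

(b) *$u_n\to u$ for all data satisfying (4)–(7) with $\beta=0$ and all $f\in X^*$.*

(c) *For each $\varepsilon\in(0,1]$, $u_n\to u$ for $A=\varepsilon A_0$, $\varphi=0$, $j=0$ and all $f$ in a dense subset of $X^*$.*

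*If $A_0$ is continuous, it suffices to take $\varepsilon=1$ in* (c).

The same conditions govern the case of arbitrary $\beta$.

**Theorem 7** *Assume (3)–(7) and let $D$ be a dense subspace of $X^*$. There exist a finite-dimensional subspace $E\subset D$ and sets $\mathcal R\subset\mathcal G\subset X^*$, all independent of the scheme, with the following properties.*

(a) *$\mathcal G$ is a dense $G_\delta$ set. For every $f\in X^*$, the set $(f+E)\setminus\mathcal R$ has Lebesgue measure zero in $f+E$. If $\beta=0$, then $\mathcal R=\mathcal G=X^*$.*

(b) *For every consistent scheme and every $f\in X^*$, if $u_n\in S_n(f)$ and $u_n\rightharpoonup u$ along a subsequence, then $u\in S(f)$ and this subsequence converges strongly.*

(c) *For every consistent scheme and every $f\in\mathcal G$, we have $d(u,S_n(f))\to0$ for all $u\in S(f)$. Hence $S_n(f)\to S(f)$ in the sense of Mosco.*

(d) *If $f\in\mathcal R$, then each bounded set contains only finitely many points of $S(f)$.*

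By (a), the Borel set $X^*\setminus\mathcal G$ is meagre and Haar null. The expression "almost every load" always refers to the measure property in (a).

To quantify the convergence we set, for $r>0$ and with $\sup\emptyset=0$,
$$e_n(r)=\sup_{v\in K,\ \|v\|\le r}\ \inf_{(y,b)\in B_n}\big(\|y-v\|+\|b\|^2\big)+\sup_{(y,b)\in B_n,\ \|y\|\le r,\ \|b\|\le r}d(y,K).\tag{12}$$
Consistency alone does not imply $e_n(r)\to0$. An explicit bound for a class of schemes is given in Corollary 13.

**Theorem 8** *Assume (3)–(7), and assume either (8) or $\beta=0$. Let the scheme be consistent.*

(a) *For every $f$, the set $S(f)$ is nonempty and compact, $S_n(f)\neq\emptyset$ for large $n$, and $\sup_{y\in S_n(f)}d(y,S(f))\to0$.*

(b) *If $f\in\mathcal G$, or if $S(f)$ is a singleton, then $\mathcal H(S_n(f),S(f))\to0$.*

(c) *If $f\in\mathcal R$, then $S(f)$ has an odd number of elements. Moreover, there are $r,C>0$, depending on the data and on $f$ but not on the scheme, such that*
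$$\mathcal H(S_n(f),S(f))\le C\sqrt{e_n(r)}\quad\text{for all large }n.\tag{13}$$

The proofs rest on three lemmas, in which (3)–(7) and (9) are assumed. Let $\partial_2\varphi(\eta,v)$ be the subdifferential of $\varphi(\eta,\cdot)$ at $v$, and put
$$Tv=Av+\partial_2\varphi(v,v)+\partial j(v),\qquad m=\tfrac13(m_A-\alpha_\varphi-\alpha_j).$$

**Lemma 9** *The operator $T$ is locally bounded and*
$$u\in S(f)\iff f\in Tu+N_K(u),\qquad u\in S_n(f)\iff f\in Tu+B_nu.\tag{14}$$
*Given a dense subspace $D\subset X^*$, there are linearly independent $\ell_1,\dots,\ell_d\in D$ such that, with $Lv=(\langle\ell_i,v\rangle)_{i\le d}\in\mathbb R^d$, the operator $T+L^*L$ is maximal monotone and strongly monotone with constant $m$. If $\beta=0$, one can take $d=0$.*

*Proof* (i) *The inclusions.* Inequality (1) says that $u$ minimizes the function
$$v\mapsto\langle Au-f,v\rangle+\varphi(u,v)+j^0(u;v-u)$$
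on $K$. The subdifferential of the last term at $v=u$ is $\partial j(u)$. Proposition 2(b) now gives the first equivalence in (14). The second is obtained in the same way.

(ii) *$T$ is locally bounded and closed.* These properties hold for $A$ and $\partial j$. Put $c=\alpha_\varphi+\beta\|\gamma\|$. By (6), the function $\varphi(y,\cdot)-\varphi(u,\cdot)$ is Lipschitz with constant $c\|y-u\|$. Since $\varphi(u,\cdot)$ is Lipschitz near $u$, the sets $\partial_2\varphi(y,y)$ are uniformly bounded for $y$ near $u$.

If $u_k\to u$, $\zeta_k\in\partial_2\varphi(u_k,u_k)$ and $\zeta_k\rightharpoonup\zeta$, then for all $v$
$$\langle\zeta_k,v-u_k\rangle\le\varphi(u,v)-\varphi(u,u_k)+c\|u_k-u\|\,\|v-u_k\|.$$
Passing to the limit gives $\zeta\in\partial_2\varphi(u,u)$. The sum $T$ is closed because we can extract a weakly convergent subsequence from each of its three terms.

(iii) *Strong monotonicity.* Let $\xi_i\in Tv_i$ and $h=v_1-v_2$. By (5)–(7) and Young's inequality,
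$$\langle\xi_1-\xi_2,h\rangle\ge3m\|h\|^2-2\beta\|\gamma h\|_Y^2-\beta\|\gamma h\|_Y\|h\|\ge2m\|h\|^2-\kappa\|\gamma h\|_Y^2,$$
where $\kappa=2\beta+\beta^2/(4m)$. If $\beta=0$, take $d=0$.

Otherwise define $\epsilon>0$ by $2\kappa\epsilon^2=m$. Since $\gamma^*$ is compact, the image under $\gamma^*$ of the unit ball of $Y^*$ is covered by finitely many balls of radius $\epsilon$ with centres $x_i^*\in D$. Thus
$$\|\gamma h\|_Y\le\epsilon\|h\|+\max_i|\langle x_i^*,h\rangle|.$$
Let $\ell_1,\dots,\ell_d$ be a basis of the span of the $x_i^*$, multiplied by a sufficiently large constant. Then $\kappa\|\gamma h\|_Y^2\le m\|h\|^2+|Lh|^2$, as required.

(iv) *Maximality.* Let $(u,\xi)$ be monotonically related to $T+L^*L$ and let $h\in X$. Choose $\zeta_k\in(T+L^*L)(u+h/k)$. Then $\langle\zeta_k-\xi,h\rangle\ge0$. By (ii), a subsequence converges weakly to some $\zeta\in(T+L^*L)u$, and $\langle\zeta,h\rangle\ge\langle\xi,h\rangle$. The set $(T+L^*L)u$ is convex and weakly compact, and $h$ is arbitrary. By separation, this set contains $\xi$. □

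We fix $D$ and $L$ and write $T_s=T+sL^*L$ for $s\in[0,1]$. By Proposition 3, the maps
$$R=(T_1+N_K)^{-1},\qquad R_n=(T_1+B_n)^{-1}$$
are defined on $X^*$ and are Lipschitz with constant $1/m$.

**Lemma 10** *Assume (10). Let $v\in K$, $I\subset[0,1]$, $c_0>0$ and $c_1\ge0$ satisfy*
$$\langle\xi,y-v\rangle\ge c_0\|y-v\|^2-c_1\quad\forall\,s\in I,\ (y,\xi)\in T_s.\tag{15}$$
*Then there is $n_0$ with the following property. For each $r>0$ there is $M>0$, independent of the scheme, such that*
$$\|y\|+\|\xi\|+\|b\|\le M$$
*whenever $s\in I$, $\xi\in T_sy$, $\|\xi+b\|\le r$, and either $b\in N_K(y)$ or $b\in B_ny$ with $n\ge n_0$.*

*Proof* Choose $\rho,M_0>0$ such that $\|\zeta\|\le M_0$ whenever $\zeta\in T_1(v+h)$ and $\|h\|\le\rho$. The element $\xi_1=\xi+(1-s)L^*Ly$ belongs to $T_1y$, so $\langle\xi_1-\zeta,y-v-h\rangle\ge0$. Taking the supremum over $h$, we get
$$\rho\|\xi_1\|\le\langle\xi_1,y-v\rangle+M_0(\|y-v\|+\rho).$$
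Put $a=\langle\xi,y-v\rangle$. Since $\|\xi_1-\xi\|\le\|L\|^2\|y\|$, there is $C_0>0$, depending only on the data, $L$ and $v$, such that
$$\rho\|\xi\|\le a+C_0(1+\|y-v\|^2).\tag{16}$$

Let $\theta=\min\{1/2,\ c_0/(4C_0)\}$. By (10), for all $n$ beyond some $n_0$ there is $(v',b')\in B_n$ with $\|v'-v\|\le\theta\rho$ and $\|b'\|\le1$. In the case of $N_K$ take $(v',b')=(v,0)$. The inequality $\langle b-b',y-v'\rangle\ge0$ gives
$$a\le\langle\xi+b-b',y-v'\rangle+\langle\xi,v'-v\rangle\le(r+1)(\|y-v\|+\rho)+\theta\rho\|\xi\|.$$
Combining this with (15) and (16), we obtain
$$\frac{c_0}2\|y-v\|^2-c_1\le(1-\theta)a\le(r+1)(\|y-v\|+\rho)+C_0+\frac{c_0}4\|y-v\|^2.$$
This bounds $y$, and then $a$. Finally, (16) bounds $\xi$, and hence $b$. □

**Lemma 11** *If the scheme is consistent, then $R_n\to R$ uniformly on compact subsets of $X^*$. Moreover, for each bounded set $Q\subset X^*$ there are $r,C>0$, independent of the scheme, such that $\sup_{g\in Q}\|R_ng-Rg\|\le C\sqrt{e_n(r)}$ for large $n$.*

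*Proof* Let $g\in Q$, $u=Rg$ and $u_n=R_ng$. Write
$$g=\xi+\nu=\xi_n+b_n,\qquad \xi\in T_1u,\quad \nu\in N_K(u),\quad \xi_n\in T_1u_n,\quad b_n\in B_nu_n.$$
By strong monotonicity, (15) holds with $I=\{1\}$ and any fixed $v\in K$. Lemma 10 therefore bounds $u,\nu,u_n,b_n$ by a number $r$, uniformly in $g\in Q$ and $n\ge n_0$.

For any $(y,b)\in B_n$, the monotonicity of $B_n$ yields
$$\begin{aligned}m\|u_n-u\|^2&\le\langle\nu-b_n,u_n-u\rangle\\&=\langle\nu,u_n-u\rangle+\langle b_n,u-y\rangle+\langle b_n,y-u_n\rangle\\&\le\langle\nu,u_n-u\rangle+r\|y-u\|+\|b\|\,\|y-u_n\|.\end{aligned}\tag{17}$$
By (11), all weak cluster points of $\{u_n\}$ lie in $K$, so $\limsup\langle\nu,u_n-u\rangle\le0$. By (10), we may choose $(y,b)$, depending on $n$, which tends to $(u,0)$. Thus $u_n\to u$. The common Lipschitz constant makes the convergence uniform on compact sets.

If $e_n(r)\ge1$, the estimate holds with $C=2r$. Otherwise let $e_n(r)<\epsilon<1$ and choose $(y,b)\in B_n$ with $\|y-u\|+\|b\|^2\le\epsilon$. Since $\langle\nu,u_n-u\rangle\le r\,d(u_n,K)\le r\epsilon$, inequality (17) gives
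$$m\|u_n-u\|^2\le(2r+1)\epsilon+\sqrt\epsilon\,\|u_n-u\|.$$
Hence $\|u_n-u\|\le C\sqrt\epsilon$, and we let $\epsilon\downarrow e_n(r)$. □

*Proof of Theorem 6* If $\beta=0$, then $d=0$, so $S(f)=\{Rf\}$ and $S_n(f)=\{R_nf\}$. Lemma 11 shows that (a) implies (b), and (b) clearly implies (c).

Assume (c). The solution maps are Lipschitz uniformly in $n$, so the convergence in (c) holds for all $f\in X^*$. For $v\in X$, let $M_v$ be a bound for $A_0$ on a neighbourhood of $v$.

(i) *Condition (10) holds.* Let $v\in K$, $A=\varepsilon A_0$ and $f=\varepsilon A_0v$. Then $u=v$, so $u_n\to v$, and $\varepsilon(A_0v-A_0u_n)\in B_nu_n$. The upper limit of the distance from $(v,0)$ to $B_n$ is therefore at most $2\varepsilon M_v$. As $\varepsilon$ is arbitrary, (10) follows. If $A_0$ is continuous, the choice $\varepsilon=1$ already gives (10).

(ii) *Condition (11) holds.* Let $w_n,b_n,w$ be as in (11) and suppose that $w\notin K$. Let $y\in K$ be a nearest point to $w$. Separating $K$ from the open ball of centre $w$ and radius $\|w-y\|$, we find $\nu\in N_K(y)$ with $\langle\nu,w-y\rangle>0$.

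Take $A=A_0$ and $f=A_0y+t\nu$, where $t>0$. Then $u=y$, so $u_n\to y$, and $t\nu+A_0y-A_0u_n\in B_nu_n$. By monotonicity, for large $n$ in the subsequence,
$$t\langle\nu,w_n-u_n\rangle\le\big(2M_y+\sup_k\|b_k\|\big)\|w_n-u_n\|.$$
In the limit,
$$t\langle\nu,w-y\rangle\le\big(2M_y+\sup_k\|b_k\|\big)\sup_k\|w_k-y\|.$$
This is impossible for large $t$. □

*Proof of Theorem 7* If $d=0$, take $E=\{0\}$ and $\mathcal R=\mathcal G=X^*$, and apply Lemma 11. Assume now that $d\ge1$, and put $E=L^*\mathbb R^d\subset D$.

(i) *Reduction to $\mathbb R^d$.* By (14), $u\in S(f)$ if and only if $u=R(f+L^*Lu)$, and likewise for $S_n(f)$ and $R_n$. If $u_n\rightharpoonup u$ as in (b), then $Lu_n\to Lu$. Lemma 11 gives
$$u_n=R_n(f+L^*Lu_n)\to R(f+L^*Lu).$$
The limit must be $u$, which proves (b).

Define Lipschitz maps on $\mathbb R^d$ by
$$F_f(w)=w-LR(f+L^*w),\qquad F_{f,n}(w)=w-LR_n(f+L^*w),\tag{18}$$
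and denote their zero sets by $Z(f)$ and $Z_n(f)$. The map $w\mapsto R(f+L^*w)$ is a bijection from $Z(f)$ onto $S(f)$, with inverse $L$. The same holds for $R_n$, $Z_n(f)$ and $S_n(f)$. For a consistent scheme, $F_{f,n}\to F_f$ uniformly on bounded sets.

(ii) *The set $\mathcal R$.* Let $\mathcal R$ consist of the loads $f$ for which all zeros of $F_f$ are regular. For $z\in\mathbb R^d$,
$$F_{f+L^*z}(w)=F_f(w+z)-z.$$
By Proposition 4(a), $f+L^*z\in\mathcal R$ for almost every $z$. Since $L^*$ is an isomorphism onto $E$, this is the measure statement in (a). In particular, $\mathcal R$ is dense. For $f\in\mathcal R$ the set $Z(f)$ is closed and discrete, which gives (d).

(iii) *The set $\mathcal G$.* For $k\ge1$, let $\mathcal G_k$ be the set of loads $f$ such that $Z(f)\cap\{|w|\le k\}$ is covered by a finite, possibly empty, family of open balls $U$ with
$$\operatorname{diam}U<1/k,\qquad 0\notin F_f(\partial U),\qquad \deg(F_f,U,0)\ne0.$$
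For such $f$, the function $|F_f|$ is bounded away from zero on the compact set formed by the spheres $\partial U$ and the uncovered part of $\{|w|\le k\}$. Moreover,
$$\sup_w|F_f(w)-F_{f'}(w)|\le\|L\|\,\|f-f'\|/m.$$
The same balls therefore work for all $f'$ near $f$, and $\mathcal G_k$ is open. Proposition 4(b) shows that $\mathcal R\subset\mathcal G_k$. Setting $\mathcal G=\bigcap_k\mathcal G_k$ completes the proof of (a). No scheme has entered the construction of $E$, $\mathcal R$ or $\mathcal G$.

(iv) *Every solution is approximated.* Let $f\in\mathcal G$, $u\in S(f)$, $w=Lu$ and $k\ge|w|$. Then $w$ lies in a ball $U$ as above. For large $n$,
$$\deg(F_{f,n},U,0)=\deg(F_f,U,0)\ne0,$$
so $d(w,Z_n(f))<1/k$. As $k$ is arbitrary, there are $w_n\in Z_n(f)$, defined for large $n$, with $w_n\to w$. The points $R_n(f+L^*w_n)\in S_n(f)$ converge to $u$, which proves (c). □

*Proof of Theorem 8* If $d=0$, all assertions follow from Lemma 11. Assume that $d\ge1$ and that (8) holds.

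(i) *Existence and uniform bounds.* For $\xi\in Tv$, the quantity $\langle\xi,v-v_0\rangle$ is at least the left-hand side of (8). Also, $Lv\cdot L(v-v_0)\ge-|Lv_0|^2/4$. Thus (15) holds at $v_0$ with $I=[0,1]$, after increasing $c_1$.

Suppose that $w=tLR(f+L^*w)$ with $t\in[0,1]$. Then $y=R(f+L^*w)$ satisfies $f\in T_{1-t}y+N_K(y)$. Lemma 10 gives $\|y\|\le M$ and $|w|\le\|L\|M$. The same argument applies to $R_n$ for $n\ge n_0$.

Let $U_0$ be the open ball of centre $0$ and radius $\|L\|M+1$. It contains $Z(f)$ and $Z_n(f)$ and, by homotopy invariance,
$$\deg(F_f,U_0,0)=\deg(F_{f,n},U_0,0)=1\qquad(n\ge n_0).$$
Hence $S(f)$ and $S_n(f)$ are nonempty, compact and bounded by $M$.

(ii) *Convergence.* These bounds, reflexivity and Theorem 7(b) imply (a). If $S(f)$ is a singleton, (b) follows at once. If $f\in\mathcal G$, the 1-Lipschitz functions $d(\cdot,S_n(f))$ tend to zero pointwise on the compact set $S(f)$. They therefore do so uniformly, and (b) follows again.

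(iii) *The error estimate.* Let $f\in\mathcal R$. The set $Z(f)$ is finite, and its local degrees $\pm1$ add up to $1$. Its cardinality is therefore odd. By Proposition 4(b) and compactness, there is $c>0$ such that
$$|F_f(w)|\ge c\,d(w,Z(f))\quad\forall\,w\in\overline{U_0}.$$
Put
$$\delta_n=\max_{w\in\overline{U_0}}\|R_n(f+L^*w)-R(f+L^*w)\|,\qquad t_n=\|L\|\delta_n/c.$$
Then $t_n\to0$ and $|F_{f,n}-F_f|\le ct_n$ on $\overline{U_0}$. Consequently, every zero of $F_{f,n}$ lies within $t_n$ of $Z(f)$.

Conversely, fix $t_0>0$ so small that the closed balls of radius $2t_0$ centred at the points of $Z(f)$ are disjoint and contained in $U_0$. Let $t_n<t\le t_0$. On the sphere of radius $t$ about a point of $Z(f)$ we have $|F_f|\ge ct>|F_{f,n}-F_f|$. So $F_{f,n}$ has degree $\pm1$, and hence a zero, in the enclosed ball.

It follows that $\mathcal H(Z_n(f),Z(f))\le t_n$ for large $n$. The bijections following (18) now give
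$$\mathcal H(S_n(f),S(f))\le\Big(1+\frac{\|L\|^2}{cm}\Big)\delta_n.$$
Lemma 11, applied with $Q=f+L^*\overline{U_0}$, yields (13). □

## 4 Relevant Particular Cases

We now examine consistency for three classes of schemes, always assuming (3) and (9). We then show that the restrictions in Theorems 7 and 8 are needed.

**(a) Penalty parameters chosen independently of the operators.** *Let $X_n=X$ and consider the following conditions.*

$$\text{Each }v\in K\text{ is the limit of a sequence }\{v_n\}\text{ with }P_nv_n=0\text{ for large }n.\tag{19}$$

$$\text{If }w_n\rightharpoonup w\text{ and }P_nw_n\to0\text{ along a subsequence, then }w\in K.\tag{20}$$

**Corollary 12** *The scheme is consistent for every sequence $0<\lambda_n\to0$ if and only if (19) and (20) hold.*

*Proof* Sufficiency is immediate. To obtain (20), apply (11) with $\lambda_n=\|P_nw_n\|+1/n$ along the subsequence and $\lambda_n=1/n$ elsewhere.

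To obtain (19), fix $v\in K$ and $\delta>0$, and put $\mu_n=\inf\{\|P_ny\|:\|y-v\|\le\delta\}$. If $\mu_n>0$ for infinitely many $n$, the choice $\lambda_n=\min\{\mu_n,1/n\}$ for these indices contradicts (10). Thus $\mu_n=0$ for large $n$. For each such $n$, the ball contains a sequence $y_k\rightharpoonup y$ with $P_ny_k\to0$. Maximal monotonicity gives $P_ny=0$. Hence $d(v,P_n^{-1}(0))\to0$. □

In [20] it is assumed that $\lambda_n\to0$, that (19) holds for all $n$, and that there is an operator $P$, whose zeros lie in $K$, with the following property: if $w_n\rightharpoonup w$ and $\limsup\langle P_nw_n,w_n-w\rangle\le0$, then
$$\liminf\langle P_nw_n,w_n-v\rangle\ge\langle Pw,w-v\rangle\quad\forall\,v\in X.$$
This implies (20). Indeed, complete a subsequence as in (20) by setting $w_n=w$ for the remaining indices. Then $\langle Pw,w-v\rangle\le0$ for all $v$, so $Pw=0$.

Theorem 6 therefore contains [20, Theorem 10]. It does so without the boundedness of $A$ and $P_n$, the growth condition on $\partial j$, or conditions (17)–(19) of that paper. The last of these already excludes $j(v)=-\alpha\|v\|^2$, $\alpha>0$, on an infinite-dimensional Hilbert space.

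**(b) Penalization by projections.** *Let $X=X^*$ be a Hilbert space, $X_n=X$, $\lambda_n\to0$ and $P_n=I-\Pi_n$, where $\Pi_n$ is the projection onto a nonempty closed convex set $K_n$.*

**Corollary 13** *The scheme is consistent if and only if $K_n\to K$ in the sense of Mosco. Moreover, $e_n(r)\le2\mathcal H(K_n,K)+r\lambda_n$.*

*Proof* We have $\|B_ny\|=d(y,K_n)/\lambda_n$. Hence (10) is equivalent to $d(v,K_n)\to0$ for all $v\in K$. Since $B_n$ vanishes on $K_n$, (11) implies the second Mosco condition. Conversely, if $\{B_nw_n\}$ is bounded, then $w_n-\Pi_nw_n\to0$, so that condition implies (11).

The first term in (12) is at most $\mathcal H(K_n,K)$, as one sees by taking $y=\Pi_nv$. The second is at most $r\lambda_n+\mathcal H(K_n,K)$. □

For these schemes, (13) gives the order $(\lambda_n+\mathcal H(K_n,K))^{1/2}$. The exponent cannot be increased, even if a null set of loads is discarded. To see this, let $K$ be the unit disc in $\mathbb R^2$, $A=I$, $\varphi=0$, $j=0$ and $f\notin K$. After a rotation, $f=(\rho,0)$ with $\rho>1$, and $u=(1,0)$. Put $\theta_n=1/n$, $\lambda_n=\theta_n^2$ and
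$$K_n=\{x\in K:x_1\cos\theta_n+x_2\sin\theta_n\le\cos2\theta_n\}.$$
Then $e_n(r)=O(\theta_n^2)$. Since $u\notin K_n$, the point $\Pi_nf$ lies on the chord bounding $K_n$. Its component along $(\sin\theta_n,-\cos\theta_n)$ is $\min\{\rho,2\cos\theta_n\}\sin\theta_n$, whereas that of $u$ is $\sin\theta_n$. As $u_n=(\Pi_nf+\lambda_nf)/(1+\lambda_n)$, we obtain
$$\liminf|u_n-u|/\theta_n\ge\min\{\rho,2\}-1>0.$$

**(c) Penalty–Galerkin schemes.** *As in [11], let $X_n$ be closed subspaces, $\lambda_n\to0$ and $P_n=P$, where $P$ is bounded, demicontinuous and monotone, with $P^{-1}(0)=K$.*

**Corollary 14** *If $d(v,X_n)\to0$ for all $v\in X$ and $d(v,K\cap X_n)\to0$ for all $v\in K$, then the scheme is consistent.*

*Proof* Condition (10) holds because $0\in B_ny$ for $y\in K\cap X_n$. Let $w_n,b_n,w$ be as in (11). For $v\in X$ choose $v_n\in X_n$ with $v_n\to v$. Then
$$\langle Pw_n,w_n-v_n\rangle=\lambda_n\langle b_n,w_n-v_n\rangle\to0.$$
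Since $P$ is bounded, $\langle Pw_n,w_n-v\rangle\to0$. Monotonicity gives $\langle Pv,w-v\rangle\le0$ for all $v$, and maximality gives $Pw=0$. □

**(d) Three counterexamples.** *In each of them, $\varphi=0$, $X_n=X$, $\lambda_n=1/n$, the scheme is consistent and (8) holds.*

*Exceptional loads occur.* Let $X=\mathbb R$, $K=(-\infty,0]$, $Au=u$ and $P_nu=(u+1/n)^+$. Let $j'(u)=-2\max\{-1,\min\{u,1\}\}$. Conditions (3)–(7) hold with $\gamma=I$ and $\beta=2$, and $S(0)=\{-2,0\}$. The function $u+j'(u)+(nu+1)^+$ is positive for $u\ge-1$ and equals $u+2$ for $u\le-1$. Thus $S_n(0)=\{-2\}$, and the solution $0$ is never approached.

*The inequality in (7) cannot be omitted.* Keep $K$, $A$ and $P_n$, and take $j(u)=-u^+$. For every $f\in(-1,0)$ we have $S(f)=\{f,0\}$, while $S_n(f)=\{f\}$ for $n\ge1/|f|$. Convergence now fails on an interval of loads.

*Both the strict inequality and the compactness in (4) are needed.* Regard $X=K=\ell^2(\mathbb C)$ as a real Hilbert space, with coordinates $u^{(n)}$ and coordinate vectors $\mathbf e_n$. Let $\mathbb B$ be its closed unit ball, and put
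$$Au=(1+i)u,\qquad j(u)=\tfrac12d(u,\mathbb B)^2-\tfrac12\|u\|^2,\qquad P_nu=-i\lambda_nu^{(n)}\mathbf e_n.$$
The gradient of $j$ is minus the projection onto $\mathbb B$. So (5)–(7) hold with $m_A=\alpha_j=1$ and $\beta=0$. They also hold with $m_A=\beta=1$, $\alpha_j=0$ and the noncompact operator $\gamma=I$. The scheme is consistent because $B_nv\to0$ for every $v$.

Here $Tu=(i+\sigma(u))u$, where $\sigma(u)=0$ on $\mathbb B$ and $\sigma(u)=1-1/\|u\|$ outside. For $\|f\|<1$ we get $S(f)=\{-if\}$. The operator $T+B_n$ is continuous, monotone and coercive, so $S_n(f)\neq\emptyset$. Its elements satisfy $\sigma(u)u^{(n)}=f^{(n)}$.

If $f^{(n)}\ne0$, they all lie outside $\mathbb B$. If $f^{(n)}=0$, the unit vector $-if+(1-\|f\|^2)^{1/2}\mathbf e_n$ is one of them. Consequently,
$$\mathcal H(S_n(f),S(f))\ge1-\|f\|\quad\text{for all }n\text{ and all }\|f\|<1.$$
Theorem 7(c) also fails for each such $f$ with infinitely many nonzero coordinates.

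## 5 An Application in Contact Mechanics

We consider a frictional contact model of the type studied in [14, 18]. Let $\Omega\subset\mathbb R^N$, $N=2,3$, be a bounded domain whose $C^2$ boundary $\Gamma$ is partitioned into measurable sets $\Gamma_1,\Gamma_2,\Gamma_3$. Assume that $\Gamma_1$ has positive measure and that $\Gamma_3$ has nonempty relative interior. We use the Hilbert space
$$V=\{v\in H^1(\Omega)^N:v=0\text{ on }\Gamma_1\},\qquad\|v\|=\|\varepsilon(v)\|_{L^2(\Omega)},$$
where $\varepsilon(v)$ is the linearized strain. The trace operator $\gamma:V\to L^2(\Gamma_3)^N$ is compact. Subscripts $\nu$ and $\tau$ indicate normal and tangential components.

Let $f_0\in L^2(\Omega)^N$, $f_2\in L^2(\Gamma_2)^N$ and $g>0$. We assume the following.

$$\text{The elasticity map }\mathcal A\text{ on symmetric tensors is Lipschitz and strongly monotone.}\tag{21}$$

$$F_b:\mathbb R\to[0,\infty)\text{ is Lipschitz with constant }L_b.\tag{22}$$

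$$\begin{cases}j_\nu:\mathbb R\to\mathbb R,\text{ and }j_\nu(r)+\alpha r^2/2\text{ is convex for some }\alpha\ge0;\\ |\xi|\le c(1+|r|)\text{ and }\xi r\ge-c|r|\text{ for some }c\ge0\text{ and all }r\in\mathbb R,\ \xi\in\partial j_\nu(r).\end{cases}\tag{23}$$

No restriction is placed on the size of $L_b$ or $\alpha$. Define
$$K=\{v\in V:v_\nu\le g\text{ a.e. on }\Gamma_3\},\qquad\langle Au,v\rangle=\int_\Omega\mathcal A\varepsilon(u)\cdot\varepsilon(v)\,dx,$$
$$\varphi(u,v)=\int_{\Gamma_3}F_b(u_\nu)|v_\tau|\,da,\qquad j(v)=\int_{\Gamma_3}j_\nu(v_\nu)\,da,$$
$$\langle f,v\rangle=\int_\Omega f_0\cdot v\,dx+\int_{\Gamma_2}f_2\cdot v\,da.$$

**Problem $\mathcal Q$.** *Find $u\in K$ satisfying (1) with these data.*

The body is clamped on $\Gamma_1$. On $\Gamma_3$ it meets a rigid obstacle coated with a layer of thickness $g$. The function $j_\nu$ describes the response of the layer, and $F_b$ is the friction bound.

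Let $\lambda_n>0$, let $p_n:\mathbb R\to[0,\infty)$ be Lipschitz and nondecreasing, and set
$$\langle P_nu,v\rangle=\int_{\Gamma_3}p_n(u_\nu-g)v_\nu\,da.$$

**Problem $\mathcal Q_n$.** *Find $u_n\in V$ satisfying (2) with these data and $X_n=V$.*

The relevant condition on the penalty laws is
$$\frac{p_n(-r)}{\lambda_n}\to0\quad\text{and}\quad\frac{p_n(r)}{\lambda_n}\to\infty\qquad\text{for every }r>0.\tag{24}$$

**Theorem 15** *Assume (21)–(23).*

(i) *The scheme is consistent if and only if (24) holds.*

(ii) *There are $h_1,\dots,h_d\in C_c^\infty(\Omega)^N$ such that, for all $f_0,f_2$ and almost every $z\in\mathbb R^d$, the following holds for the body force $f_0+\sum_iz_ih_i$. Problem $\mathcal Q$ has an odd number of solutions and, for every scheme satisfying (24), the solution set of $\mathcal Q_n$ converges to that of $\mathcal Q$ in the Hausdorff distance of $V$.*

(iii) *If $F_b=0$, $j_\nu=0$, $f_2$ is fixed and $u_n\to u$ for every $f_0$, then (24) holds.*

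*Proof* (i) The operators $P_n$ are monotone and Lipschitz. Put $q_n=p_n/\lambda_n$ and assume (24). Let $v\in K$, $\delta\in(0,1)$ and $y=(1-\delta)v$. Then $y_\nu-g\le-\delta g$, so $\|B_ny\|\le Cq_n(-\delta g)\to0$. Since $\delta$ is arbitrary, (10) holds.

Next, let $w_n\rightharpoonup w$ with $\{B_nw_n\}$ bounded, along a subsequence. The integrals $\int_{\Gamma_3}q_n(w_{n\nu}-g)w_{n\nu}\,da$ are bounded. Where $w_{n\nu}<0$, the integrand is at least $-q_n(-g)|w_{n\nu}|$. Elsewhere it is nonnegative. Hence, for each $r>0$,
$$g\,q_n(r)\operatorname{meas}\{w_{n\nu}\ge g+r\}\le C.$$
These measures tend to zero, and $w_{n\nu}\to w_\nu$ in $L^2(\Gamma_3)$. Therefore $w\in K$, and (11) holds.

Conversely, assume consistency. Multiplying a $C^1$ extension of the normal by a cut-off function, we obtain $\theta\in V$ with $0\le\theta_\nu\le1$ on $\Gamma_3$ and $\theta_\nu=1$ on a set $\Gamma_0\subset\Gamma_3$ of positive measure. By (10), there are $v_n\to g\theta$ with $B_nv_n\to0$. Thus
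$$q_n(-r)\operatorname{meas}\{x\in\Gamma_0:v_{n\nu}(x)\ge g-r\}\le\langle B_nv_n,\theta\rangle\to0.$$
The measure tends to $\operatorname{meas}\Gamma_0$, so $q_n(-r)\to0$. If $q_n(r)$ were bounded along a subsequence, the same would be true of $B_nw$ for $w=(g+r)\theta\notin K$. This contradicts (11).

(ii) By (21), $A$ is Lipschitz and strongly monotone. The left-hand side of (6) is at most $L_b\|\gamma\|\,\|\gamma(\eta_1-\eta_2)\|_{L^2}\|v_1-v_2\|$. The function $j(v)+\frac\alpha2\|v_\nu\|^2_{L^2(\Gamma_3)}$ is convex and continuous. So (3)–(7) hold with $\alpha_\varphi=\alpha_j=0$ and $\beta=\max\{\alpha,L_b\|\gamma\|\}$.

Moreover, $\varphi(v,v)\ge\varphi(v,0)=0$. By [13, Theorem 3.47] and (23),
$$j^0(v;-v)\le\int_{\Gamma_3}j_\nu^0(v_\nu;-v_\nu)\,da\le c\int_{\Gamma_3}|v_\nu|\,da.$$
Hence (8) holds with $v_0=0$.

The functionals $v\mapsto\int_\Omega h\cdot v\,dx$, with $h\in C_c^\infty(\Omega)^N$, separate the points of $V$. They therefore form a dense subspace $D$ of $V^*$. We apply Theorems 7 and 8, with $h_1,\dots,h_d$ representing a basis of $E$.

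(iii) The loads considered are dense in $V^*$ and $A$ is continuous. Theorem 6 gives consistency, and (i) gives (24). □

Mechanically, (24) says that the approximating foundation must exert a vanishing pressure at any fixed clearance and an unbounded pressure at any fixed penetration. The pressure need not vanish exactly. For example, take
$$p_n(r)=\epsilon_n\log(1+e^{r/\epsilon_n}),\qquad 0<\epsilon_n\to0,\qquad\lambda_n\to0.$$
The operators $P_n$ then have no zeros, so [20] does not apply. Since $p_n(r)\ge r$ and $p_n(-r)\sim\epsilon_ne^{-r/\epsilon_n}$ for $r>0$, the scheme is consistent exactly when $\epsilon_n\log(1/\lambda_n)\to0$. In that case, for almost every load, all equilibria of Problem $\mathcal Q$ are limits of equilibria of the penalized models, however large $L_b$ and $\alpha$ are.

## References

1. Amann, H.: Saddle points and multiple solutions of differential equations. Math. Z. **169**, 127–166 (1979)
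2. Attouch, H.: Variational Convergence for Functions and Operators. Pitman, Boston (1984)
3. Bartman-Szwarc, P., Ochal, A., Sofonea, M., Tarzia, D.A.: A new penalty method for elliptic variational inequalities. Discrete Contin. Dyn. Syst. Ser. B (2025). https://doi.org/10.3934/dcdsb.2025021
4. Cen, J., Li, L., Migórski, S., Nguyen, V.T.: Convergence of a generalized penalty and regularization method for quasi-variational–hemivariational inequalities. Commun. Nonlinear Sci. Numer. Simul. **103**, 105998 (2021)
5. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
6. Deimling, K.: Nonlinear Functional Analysis. Springer, Berlin (1985)
7. Ekeland, I., Temam, R.: Convex Analysis and Variational Problems. North-Holland, Amsterdam (1976)
8. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton (1992)
9. Foias, C., Temam, R.: Structure of the set of stationary solutions of the Navier–Stokes equations. Commun. Pure Appl. Math. **30**, 149–164 (1977)
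10. Gariboldi, C., Ochal, A., Sofonea, M., Tarzia, D.A.: A convergence criterion for elliptic variational inequalities. Appl. Anal. **103**, 1810–1830 (2024)
11. Han, W., Sofonea, M.: Convergence analysis of penalty based numerical methods for constrained inequality problems. Numer. Math. **142**, 917–940 (2019)
12. Liu, Z., Motreanu, D., Zeng, S.: Generalized penalty and regularization method for differential variational-hemivariational inequalities. SIAM J. Optim. **31**, 1158–1183 (2021)
13. Migórski, S., Ochal, A., Sofonea, M.: Nonlinear Inclusions and Hemivariational Inequalities. Springer, New York (2013)
14. Migórski, S., Ochal, A., Sofonea, M.: A class of variational-hemivariational inequalities in reflexive Banach spaces. J. Elast. **127**, 151–178 (2017)
15. Mosco, U.: Convergence of convex sets and of solutions of variational inequalities. Adv. Math. **3**, 510–585 (1969)
16. Rockafellar, R.T.: On the maximality of sums of nonlinear monotone operators. Trans. Am. Math. Soc. **149**, 75–88 (1970)
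17. Shannon, C.: Regular nonsmooth equations. J. Math. Econ. **23**, 147–165 (1994)
18. Sofonea, M., Migórski, S.: Variational-Hemivariational Inequalities with Applications. Chapman & Hall/CRC, Boca Raton (2018)
19. Sofonea, M., Tarzia, D.A.: Well-posedness and convergence results for elliptic hemivariational inequalities. Appl. Set-Valued Anal. Optim. **7**, 1–21 (2025)
20. Xiao, Y.B., Sofonea, M.: Generalized penalty method for elliptic variational–hemivariational inequalities. Appl. Math. Optim. **83**, 789–812 (2021)
21. Zeidler, E.: Nonlinear Functional Analysis and Its Applications II/B. Springer, New York (1990)
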